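# Attaining the Information Bound in Varying-Coefficient Mixed Effects Models with Unknown Distributions, from Sparse to Dense Functional Responses

Claude

*Autonomous unpublished manuscript*

**Abstract** We study pointwise estimation in a varying-coefficient mixed effects model when the laws of the random effect and the measurement error are unknown. We assume independent random visit times, bounded covariates, fourth moments, a mean-square Hölder random effect and an error with finite Fisher information. The numbers of visits may be bounded or may grow at any common rate. We construct an estimator that is asymptotically normal with the usual kernel bias. For boundedly many visits, its limiting covariance never exceeds the generalized least squares covariance of Cai et al. (2020). If the model has an intercept, the variance of every slope is then strictly smaller, unless the error and the random effect at the target point are both normal. A matching local asymptotic minimax bound for the kernel-smoothed coefficients shows that the slopes are estimated efficiently for both bounded and growing numbers of visits. A second version of the estimator is also efficient for the intercept, provided the random effect has slightly more than two mean-square derivatives.

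**Keywords** Functional varying coefficient models · Adaptive estimation · Fisher information · Local asymptotic minimax bound · Sparse and dense designs

## 1 Introduction

Growth curves, biomarker trajectories and imaging profiles are recorded with error at a limited number of points per subject. Their dependence on covariates is often described by the varying-coefficient mixed effects model

$$Y_i(u)=\mathbf x_i^T\boldsymbol\alpha(u)+\eta_i(u)+\varepsilon_i(u),\qquad u\in[0,1].\tag{1}$$

Here $\boldsymbol\alpha$ is a vector of $p$ smooth functions, $\eta_i$ is a centred random effect with covariance function $\Sigma$, and $\varepsilon_i$ is measurement error with variance $\sigma^2$.

For dense designs, Zhang and Chen (2007) and Zhu et al. (2012) obtained root-$n$ normal limits whose variance at $t$ is proportional to $\Sigma(t,t)$. Zhang and Wang (2016) treated the mean function from sparse to dense designs; see also Hu et al. (2020). With $N$ observations shared equally among $n$ subjects, design density $f$, kernel $K$ and bandwidth $h$, their asymptotic variance is

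$$\frac{\nu_0\{\Sigma(t,t)+\sigma^2\}}{Nhf(t)}+\frac{\Sigma(t,t)}{n},\qquad \nu_0=\int K^2 .\tag{2}$$

Minimax rates for the mean function are given by Cai and Yuan (2011) and Patilea and Saidi (2026).

For boundedly many visits, the constant in (2) can be lowered by using the within-subject covariance (Wang 2003; Zhou et al. 2018). Chen et al. (2008) proved linear minimax efficiency for a smoother of this kind. For model (1), Theorem 2 of Cai et al. (2020) gives an expansion whose stochastic term has covariance $\boldsymbol\Gamma(t)/(nh)$, where

$$\boldsymbol\Gamma(t)=\nu_0\{\Omega f(t)\gamma_1(t)\}^{-1},\qquad \Omega=E\mathbf x\mathbf x^T,\tag{3}$$

and $\gamma_1(t)$ is formed from the diagonals of the inverse covariance matrices.

These procedures use only second moments. For independent observations, learning the error law is known to give more. See Stone (1975) and Bickel (1982) for parametric models, Linton and Xiao (2007) for nonparametric regression, and Chen et al. (2015) for varying coefficients. In model (1) the unknown law is that of a stochastic process, observed at a possibly growing number of points. To our knowledge, the corresponding information bound has not been identified or attained.

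We do both, under the conditions in Appendix A.1. In a model with an intercept, our estimator of the $l$th coefficient, $l\ge2$, has asymptotic variance $(\Omega^{-1})_{ll}$ times

$$\frac{\nu_0}{Nhf(t)J}+\frac{S}{n}.\tag{4}$$

Here $J$ is the Fisher information in one measurement given the subject's other measurements, and $S\le\Sigma(t,t)$ is an inverse Fisher information for the whole process $\eta$. This improves on the earlier results in three ways:

(i) For boundedly many visits, (4) is strictly smaller than the variance given by (3), unless $\varepsilon$ and $\eta(t)$ are both normal.

(ii) The numbers of visits may grow at any common rate, and both terms of (2) are then reduced if $\eta(t)$ is not normal.

(iii) For the kernel-smoothed coefficient, (4) is locally asymptotically minimax among all estimators.

The intercept is also estimated efficiently when $\eta$ is smooth enough. Its variance then contains an additional term $\{\Sigma(t,t)-S\}/n$.

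Section 2 constructs the estimator and Sect. 3 states its properties. Section 4 gives two examples and Sect. 5 concludes. The proofs are in the Appendix.

## 2 Methods

We observe

$$Y_{ij}=\mathbf x_i^T\boldsymbol\alpha(t_{ij})+e_{ij},\qquad e_{ij}=\eta_i(t_{ij})+\varepsilon_{ij},\qquad j\le m_i,\ i\le n.$$

The families $\{\mathbf x_i\}$, $\{t_{ij}\}$, $\{\eta_i\}$ and $\{\varepsilon_{ij}\}$ are each i.i.d. and are mutually independent, and $\eta$ and $\varepsilon$ have mean zero. The $m_i$ are nonrandom and may depend on $n$. Put $N=\sum_im_i$, $\bar m=N/n$, $\boldsymbol\mu=E\mathbf x$ and $V_x=\operatorname{cov}(\mathbf x)$.

Fix $t\in(0,1)$, write $K_h=h^{-1}K(\cdot/h)$, and let

$$\boldsymbol\alpha_h=\int K_h(u-t)\boldsymbol\alpha(u)\,du,\qquad \tau^2=\frac1{Nh}+\frac1n,\qquad \lambda=\lceil\log n\rceil,\qquad b=he^{\sqrt{\log n}}.$$

Number the subjects so that $m_1\le\dots\le m_n$. Let $\mathcal S_1$ and $\mathcal S_2$ contain those with $i\equiv1$ and $i\equiv2 \pmod\lambda$. The remaining $n_3\sim n$ subjects form $\mathcal S_3$.

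### 2.1 Initial estimation

This step uses $\mathcal S_1$ only. Let $\tilde{\boldsymbol\mu}$ and $\tilde\Omega$ be the sample means of $\mathbf x_i$ and $\mathbf x_i\mathbf x_i^T$. Let $\tilde f$ be the histogram of the $t_{i1}$ with $\lceil n^{1/3}\rceil$ equal bins. Let $\tilde{\boldsymbol\alpha}$ be the ordinary least squares fit among functions that are linear on each of $\lceil1/h\rceil$ equal bins.

For the other subjects, put $R_{ij}=Y_{ij}-\mathbf x_i^T\tilde{\boldsymbol\alpha}(t_{ij})$.

### 2.2 Refined estimation

Define

$$M(u)=\frac{h^2}{b^2}K(u)+\Big(1-\frac{h^2}{b^2}\Big)\frac38(3-5u^2)1(|u|\le1),\qquad \psi(u)=K_h(u-t)-M_b(u-t),$$

where $M_b=b^{-1}M(\cdot/b)$. Then $\psi$ integrates every polynomial of degree at most two to zero.

We summarize the residuals in two ways. The first lists one residual together with the subject's other visits:

$$Z_{ij}=(R_{ij},\,t_{i,j+1},R_{i,j+1},\dots,t_{i,j+m_i-1},R_{i,j+m_i-1},\,-1,0,-1,0,\dots).$$

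Visit indices are taken modulo $m_i$, and we call the even coordinates *times*. For the second summary, let $u_1=t$ and let $u_2,u_3,\dots$ be the rationals in $(0,1)$, ordered by denominator. Put

$$\bar R_{ir}=\frac1{m_i}\sum_j\frac{M_b(t_{ij}-u_r)}{\tilde f(t_{ij})}R_{ij},\qquad \bar R_i=(\bar R_{i1},\dots,\bar R_{i\lambda}).$$

A *test function* is a bounded $C^1$ function, with bounded gradient, of finitely many coordinates of $z=(z_1,z_2,\dots)$. Consider the functions $\cos(\omega^Tz)$ and $\sin(\omega^Tz)$ with $\omega$ rational and finitely supported. List them as $\varphi_1,\varphi_2,\dots$ so that $\varphi_r$ involves only $z_1,\dots,z_r$. Rescale each so that it and its partial derivatives up to order three are bounded by one.

Let $\mathcal D$ be the set of linear combinations of the generators $\varphi_1,\dots,\varphi_\lambda$ whose coefficients have $\ell_1$ norm at most $\lambda$. Define $\mathcal D_0$ in the same way from two kinds of generators, with $r\le\lambda$: the $\varphi_r$ that do not involve $z_1$, and the products $z_1\varphi_r$ in which $\varphi_r$ involves only times.

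Given a probability measure $\mathbb P$ and an integer $k$, put

$$T_\varphi(z)=z_1+\varphi(z)-\sum_{r\le k}z_r\,\mathbb P(\partial_r\varphi).\tag{5}$$

The *fitted rule* is $T_\varphi-\mathbb PT_\varphi$, where $\varphi$ minimizes the $\mathbb P$-variance of $T_\varphi$ over the chosen class. This is a convex quadratic program.

- *Step 1.* Let $\mathbb P$ be the empirical measure of the $Z_{ij}$ with $i\in\mathcal S_2$ and $|t_{ij}-t|\le h$. With $k=1$, let $\hat\rho$ and $\hat\rho_0$ be the fitted rules for $\mathcal D$ and $\mathcal D_0$. Put $\rho_*=\hat\rho_0$ (*Version A*) or $\rho_*=\hat\rho$ (*Version B*).
- *Step 2.* If $\bar mh\ge1/\lambda$, let $\hat\phi$ be the fitted rule for $\mathcal D$, with $k=\lambda$ and $\mathbb P$ the empirical measure of the $\bar R_i$, $i\in\mathcal S_2$. Otherwise put $\hat\phi(z)=z_1$.
- *Step 3.* For $i\in\mathcal S_3$, put
$$F_i(\rho)=\frac1{\bar m}\sum_j\frac{\psi(t_{ij})}{\tilde f(t_{ij})}\rho(Z_{ij}),\qquad U_i=F_i(\hat\rho)+\hat\phi(\bar R_i),\qquad U_{*i}=F_i(\rho_*)+\bar R_{i1},$$
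and $\mathbf W_i=(\mathbf x_i-\tilde{\boldsymbol\mu})U_i+\tilde{\boldsymbol\mu}U_{*i}$. The estimator is
$$\hat{\boldsymbol\alpha}(t)=\int K_h(u-t)\tilde{\boldsymbol\alpha}(u)\,du+\frac1{n_3}\sum_{i\in\mathcal S_3}\tilde\Omega^{-1}\mathbf W_i .\tag{6}$$

We set $\hat{\boldsymbol\alpha}(t)=0$ if any quantity is undefined.

**Remark 1** The estimator splits $K_h$ into a fine part $\psi$, estimated from individual visits, and a coarse part $M_b$, estimated from whole curves. Because $\int\psi=0$, the two parts are asymptotically uncorrelated, and errors of $\tilde{\boldsymbol\alpha}$ at the other visits cancel. The two terms of (4) can therefore be minimized separately.

**Remark 2** Several ingredients are borrowed. The small training sample and the centring of covariates follow Bickel (1982), and the growing list of moment functions follows Newey (1988). Fitting a score through its derivative is due to Cox (1985) and Hyvärinen (2005). Wang (2003) used initial residuals at the other visits. Splitting by scale is familiar from multilevel Monte Carlo (Heinrich and Sindambiwe 1999).

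## 3 Asymptotic properties

A superscript $e$ means that every $R_{ij}$ is replaced by $e_{ij}$. Let $Q_m^u$ be the law of $Z^e_{i1}$ for a subject with $m$ visits, given $t_{i1}=u$. With suprema over test functions, define

$$I_\varepsilon=\sup_\varphi E\{2\varphi'(\varepsilon)-\varphi^2(\varepsilon)\},\qquad j_m=\sup_\varphi Q_m^t(2\partial_1\varphi-\varphi^2).$$

By Huber (1964), $I_\varepsilon$ is finite exactly when $\varepsilon$ has an absolutely continuous density $p_\varepsilon$ whose score $s=-p_\varepsilon'/p_\varepsilon$ satisfies $Es^2(\varepsilon)<\infty$. In that case $I_\varepsilon=Es^2(\varepsilon)$.

Under $Q_m^t$, consider the best predictor and the best linear predictor of $e_{i1}$ from the other $e_{ij}$. Let $V_0$ and $V_L$ be their mean squared errors given the times, and put $j_{m,0}=E(1/V_0)$ and $j_{m,L}=E(1/V_L)$. Let $\pi_m$ be the limiting share of observations that come from subjects with $m$ visits. Define

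$$(J,J_0,J_L)=\begin{cases}\sum_m\pi_m\,(j_m,\,j_{m,0},\,j_{m,L}),&m_i\text{ bounded},\\ (I_\varepsilon,\ \sigma^{-2},\ \sigma^{-2}),&\bar m\to\infty.\end{cases}$$

Since $1/V_L$ is a diagonal entry of the inverse covariance matrix, $\gamma_1(t)=J_L\lim\bar m$ in the bounded case. Next let

$$S=\inf\operatorname{var}\Big\{\eta(t)+\varphi(\xi)-\sum_r\xi_r\,E\partial_r\varphi(\xi)\Big\},\tag{7}$$

where $\xi$ ranges over finite vectors of values of $\eta$ and $\varphi$ over test functions.

Put $J_*=J_0$ for Version A and $J_*=J$ for Version B. With $\kappa=\lim\bar mh/(1+\bar mh)\in[0,1]$, set

$$v=\frac{(1-\kappa)\nu_0}{f(t)J}+\kappa S,\qquad v_*=\frac{(1-\kappa)\nu_0}{f(t)J_*}+\kappa\Sigma(t,t),\qquad \Xi=\Omega^{-1}(vV_x+v_*\boldsymbol\mu\boldsymbol\mu^T)\Omega^{-1}.$$

Finally, let $\mathcal N_n(A)$ be the set of models obtained from the given one by two changes. The coefficient function may move by at most $A\tau$ in supremum norm. The law of $\eta$ may be reweighted by a density within $An^{-1/2}$ of one and then recentred. The target $\boldsymbol\alpha_h$ always refers to the model generating the data, while the constants above refer to the given model.

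**Theorem 1** *Assume (C1)–(C8) of Appendix A.1. For Version B, assume also the smoothness condition (C9) on $\eta$. For every $A$, along every sequence of models in $\mathcal N_n(A)$,*

$$\tau^{-1}\{\hat{\boldsymbol\alpha}(t)-\boldsymbol\alpha_h\}\xrightarrow{\mathcal L}N(0,\Xi).$$

*Moreover, $(n_3\tau)^{-2}\sum_{i\in\mathcal S_3}\tilde\Omega^{-1}\mathbf W_i\mathbf W_i^T\tilde\Omega^{-1}\to\Xi$ in probability.*

For $\mathbf c\in\mathbb R^p$, define the local minimax risk, with the infimum over all estimators,

$$\mathcal R(\mathbf c)=\lim_{A\to\infty}\liminf_{n\to\infty}\ \inf_{\hat\theta}\ \sup_{\mathcal N_n(A)}E\min\{\tau^{-2}(\hat\theta-\mathbf c^T\boldsymbol\alpha_h)^2,\ A^2\}.$$

We say that the model has an intercept if $x_{i1}\equiv1$.

**Theorem 2** *Assume (C1)–(C8).*

*(i) $\mathcal R(\mathbf c)\ge v\,\mathbf c^T\Omega^{-1}\mathbf c$. This holds even if the laws of $\eta$ and $\varepsilon$ are fixed and known.*

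*(ii) If the model has an intercept, then $\mathcal R(\mathbf c)\ge v\,\mathbf c^T\Omega^{-1}\mathbf c+\kappa\{\Sigma(t,t)-S\}c_1^2$.*

*(iii) If $\mathbf c^T\Omega^{-1}\boldsymbol\mu=0$, then $\mathcal R(\mathbf c)=\mathbf c^T\Xi\mathbf c$, and Version A attains this risk. This covers every slope in a model with an intercept.*

*(iv) Suppose that (C9) holds, and that $\kappa=0$ or the model has an intercept. Then Version B attains $\mathcal R(\mathbf c)=\mathbf c^T\Xi\mathbf c$ for every $\mathbf c$.*

In the next result, constants count as normal variables.

**Proposition 3** *Under (C2), (C3) and (C6), $J_L\le J_0\le J$ and $S\le\Sigma(t,t)$. For bounded $m_i$, we have $J>J_L$ unless $\varepsilon$ and $\eta(t)$ are both normal. For $\bar m\to\infty$, we have $J>J_L$ unless $\varepsilon$ is normal. Also, $S<\Sigma(t,t)$ unless $\eta(t)$ is normal.*

Let $\mu_2=\int u^2K$. Since $\boldsymbol\alpha_h=\boldsymbol\alpha(t)+\frac12\mu_2h^2\ddot{\boldsymbol\alpha}(t)+o(h^2)$, these results give a direct comparison with (3).

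**Corollary 4** *Under the conditions of Theorem 1, with bounded $m_i$,*

$$\sqrt{nh}\Big\{\hat{\boldsymbol\alpha}(t)-\boldsymbol\alpha(t)-\tfrac12\mu_2h^2\ddot{\boldsymbol\alpha}(t)\Big\}\xrightarrow{\mathcal L}N(0,\boldsymbol\Gamma^*),$$

$$\boldsymbol\Gamma^*=\frac{\nu_0}{f(t)\gamma_1(t)}\,\Omega^{-1}\Big(\frac{J_L}{J}V_x+\frac{J_L}{J_*}\boldsymbol\mu\boldsymbol\mu^T\Big)\Omega^{-1}\le\boldsymbol\Gamma(t).$$

*For Version B, $\boldsymbol\Gamma^*=(J_L/J)\boldsymbol\Gamma(t)$. The factor $J_L/J$ is less than one unless $\varepsilon$ and $\eta(t)$ are both normal.*

**Remark 3** In Theorem 1, the condition $I_\varepsilon<\infty$ serves only to identify the limit of the numbers $q_n$ in the proof of Lemma 4. Without it, the theorem holds along subsequences, with $1/J$ replaced by $\lim q_n\le1/J_L$. So the limiting covariance in Corollary 4 still cannot exceed $\boldsymbol\Gamma(t)$.

**Remark 4** The set $\mathcal N_n(A)$ contains rough coefficient functions, but the lower bound need not use them. Suppose that $K\in C^2(\mathbb R)$, that $h^2\asymp\tau$, and that $\eta$ is twice continuously differentiable in mean square. Then the alternatives in Appendix A.3 have second derivatives bounded uniformly in $n$.

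## 4 Examples

**Example 5** Let $m_i=2$ and $\varepsilon\sim N(0,1)$, and let $\eta$ be a random intercept equal to $\pm a$ with equal probability. Then $V_L=1+a^2/(1+a^2)$. The predictor $a\operatorname{sign}(e_{i2})$ shows that $V_0\le1+4a^2\Phi(-a)$, where $\Phi$ is the standard normal distribution function. For $a=3$, both versions have $\boldsymbol\Gamma^*\le0.56\,\boldsymbol\Gamma(t)$, although the errors are normal.

**Example 6** Let $\eta(u)=\sum_{k=1}^dX_k\chi_k(u)$, with linearly independent Hölder functions $\chi_k$. Let the $X_k$ be independent and centred, with fourth moments, scores $s_k$ and finite Fisher informations $I_k$. Put $\zeta=\sum_k\chi_k(t)s_k(X_k)/I_k$.

Integration by parts shows that $\zeta$ is orthogonal to every correction term in (7). Each $X_k$ is a linear combination of finitely many values of $\eta$, so $\zeta-\eta(t)$ is an $L^2$ limit of such terms. Hence $S=\sum_k\chi_k^2(t)/I_k$.

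If $\bar m\to\infty$ and the $X_k$ and $\varepsilon$ have Laplace laws, then (4) equals

$$\frac12\Big\{\frac{\nu_0\sigma^2}{Nhf(t)}+\frac{\Sigma(t,t)}n\Big\},$$

which is at most half of (2).

## 5 Conclusions

Generalized least squares is in general not efficient in model (1) unless the data are normal. Under the stated conditions, the information bound for the kernel-smoothed slopes is (4), and one estimator attains it from sparse to dense designs without knowing either distribution.

Several questions remain. We have not found the sharp bound for the intercept without (C9), or for every contrast when $\kappa>0$ and there is no intercept. The results are pointwise in $t$ and asymptotic. The classes $\mathcal D$ and $\mathcal D_0$ were chosen to simplify the proofs, and we have not studied their finite-sample behaviour.

## Appendix

### A.1 Regularity conditions, notation and lemmas

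- (C1) $K$ is a bounded symmetric density supported on $[-1,1]$.
- (C2) Either (a) the $m_i\ge1$ are bounded and $N^{-1}\sum_im_i1(m_i=m)\to\pi_m$ for each $m$, or (b) $\bar m\to\infty$ and the ratios $m_i/\bar m$ are bounded away from zero and infinity.
- (C3) The density $f$ of $t_{ij}$ is positive and Lipschitz on $[0,1]$.
- (C4) The dimension $p$ is fixed, $\mathbf x$ is bounded and $\Omega$ is positive definite.
- (C5) $\boldsymbol\alpha$ is twice continuously differentiable.
- (C6) The process $\eta$ is jointly measurable, $\sup_uE\eta^4(u)<\infty$, $E\varepsilon^4<\infty$ and $\sigma^2>0$. Also $\|\eta(u)-\eta(u')\|_2\le C|u-u'|^\beta$ for some $\beta\in(0,1]$.
- (C7) $h^2=O(\tau)$, the limit $\kappa$ exists, and $Nh\ge n^{c_0}$ and $h\ge n^{-1/c_0}$ for some $c_0\in(0,1)$.
- (C8) $I_\varepsilon<\infty$.
- (C9) For some $\dot\eta,\ddot\eta\in L^4$ and $\beta\in(0,1]$,
$$\|\eta(u)-\eta(t)-\dot\eta\,(u-t)-\tfrac12\ddot\eta\,(u-t)^2\|_2\le C|u-t|^{2+\beta}.$$

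For bounded $m_i$, (C7) includes the usual choice $h\asymp n^{-1/5}$.

Below, $C$ is a constant that may change from line to line. Likewise, $d_n$ is a nonrandom sequence with $\lambda^kd_n\to0$ for every $k$. By (C7), positive powers of $\tau$, $h$, $b$ and $h/b$ are such sequences.

We use two approximation facts. Test functions are dense in $L^2$ of any probability measure on $\mathbb R^d$. Also, every test function is, together with its gradient, a bounded pointwise limit of linear combinations of the $\varphi_r$. For the second fact, cut off, mollify, extend periodically with period a large integer multiple of $2\pi$, and truncate the Fourier series.

Call $\rho$ *linear in $z_1$* if $\rho=z_1\omega+r$, where $\omega$ is a bounded function of the times and $r$ is a square-integrable function of $z_2,z_3,\dots$. Under $Q_m^t$, $z_1$ is independent of the times. Hence such a $\rho$ can be approximated in $L^2$, together with $\partial_1\rho$, by test functions. It can also be so approximated by combinations of generators of $\mathcal D_0$ with $\lambda$ large. For these functions,

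$$Q_m^t(2\partial_1\rho-\rho^2)\le E(2\omega-\omega^2V_0)\le j_{m,0},\tag{A.1}$$

with equality when $\rho=\{z_1-E(z_1\mid z_2,z_3,\dots)\}/V_0$.

**Lemma 1** *We have $j_{m,L}\le j_{m,0}\le j_m\le I_\varepsilon$. As $m\to\infty$, $j_m\to I_\varepsilon$ and $j_{m,0}\to\sigma^{-2}$. Under (C8), the function*

$$j_m(u)=E\big[E\{s(\varepsilon_{i1})\mid Z_{i1}^e,t_{i1}\}^2\,\big|\,t_{i1}=u\big]$$

*is continuous at $t$, and $j_m(t)=j_m$.*

*Proof.* The first inequality follows from $V_0\le V_L$, and the second from the equality case of (A.1). For the third, condition on everything except $\varepsilon_{i1}$ and use the definition of $I_\varepsilon$.

With $a=m^{-1/2}$, the average $(m-1)^{-1}\sum_{j\ge2}K_a(t_{ij}-t)e_{ij}/f(t_{ij})$ estimates $\eta_i(t)$ with mean squared error $O\{a^{2\beta}+(ma)^{-1}\}$. Thus some test functions $\hat\eta_m$ of the other visits converge to $\eta_i(t)$ in $L^2$. Since $V_0\ge\sigma^2$, this gives $j_{m,0}\to\sigma^{-2}$. Inserting $\varphi(z_1-\hat\eta_m)$ in the definition of $j_m$ gives $\liminf j_m\ge I_\varepsilon$.

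Under (C8), integration by parts gives $Q_m^t\partial_1\varphi=E\{s(\varepsilon_{i1})\varphi(Z^e_{i1})\mid t_{i1}=t\}$. Density of the test functions then gives $j_m=j_m(t)$.

For $k=0,1,2$, let $a_{k,u}(y)$ be the conditional mean of $(s^kp_\varepsilon)\{y-\eta_i(u)\}$ given the other visits. Translation is continuous in $L^1$ and $\eta$ is continuous in probability, so $a_{k,u}\to a_{k,t}$ in $L^1(dy\otimes P)$ as $u\to t$. Now

$$j_m(u)=E\int a_{1,u}^2/a_{0,u}\,dy,\qquad a_{1,u}^2/a_{0,u}\le a_{2,u},$$

and $a_{2,t}=0$ wherever $a_{0,t}=0$. Continuity follows by applying the generalized dominated convergence theorem along almost everywhere convergent subsequences. ∎

From here to the end of Appendix A.2, the data come from a sequence of models in $\mathcal N_n(A)$, and expectations refer to these models. Conditions (C6) and, when assumed, (C9) hold uniformly along the sequence.

Put $\boldsymbol\delta=\boldsymbol\alpha-\tilde{\boldsymbol\alpha}$, $B_0=[t-h,t+h]$ and $Q^u=N^{-1}\sum_im_iQ_{m_i}^u$. Because the $m_i$ are ordered, for any block $\mathcal B$ of consecutive subjects,

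$$\sum_{i\in\mathcal B\cap\mathcal S_k}m_i=\lambda^{-1}\sum_{i\in\mathcal B}m_i+O(\bar m),\qquad k=1,2.$$

The law of the first $\lambda$ coordinates under $Q_m^u$ depends on $m$ only through $\min(m,\lambda)$. For these coordinates, restricting the mixture $Q^u$ to $\mathcal S_2$ or $\mathcal S_3$ therefore changes its weights by $O(\lambda^2/n)$ in total. The mean of $m_i$ over $\mathcal S_3$ is $\bar m\{1+O(1/n)\}$. These differences are absorbed in the error terms below.

**Lemma 2** *With probability tending to one,*

$$\|\tilde f-f\|_\infty\le\lambda^2n^{-1/3},\qquad |\tilde{\boldsymbol\mu}-\boldsymbol\mu|+\|\tilde\Omega-\Omega\|\le\lambda n^{-1/2},\qquad \frac1{|B|}\int_B|\boldsymbol\delta|^2\le\lambda^3\tau^2,$$

*where $B$ is any of $[0,1]$, $B_0$ and $[u_r-b,u_r+b]$, $r\le\lambda$.*

*Proof.* The first two bounds follow from Bernstein's and Chebyshev's inequalities.

Consider one least squares bin, with time rescaled to $[0,1]$. Divide its normal equations by $Nh/\lambda$. The mean Gram matrix has eigenvalues bounded away from zero and infinity. The $q$th moment of a subject's number of visits in the bin is at most $C_q\{\bar mh+(\bar mh)^q\}$. By Rosenthal's inequality, each Gram entry has $q$th absolute central moment at most $C_q(\lambda\tau^2)^{q/2}$. Taking $q$ large and using (C7), all Gram matrices and their inverses are bounded with probability tending to one.

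On each bin, $\boldsymbol\alpha$ is within $C\tau$ of a linear function. On the preceding event, this contributes $O(\tau)$ to the error. The noise term in the normal equations is centred and has second moment at most $C\lambda\tau^2$. Hence the mean of $|\boldsymbol\delta(u)|^2$ on that event is at most $C\lambda\tau^2$, uniformly in $u$. Apply Markov's inequality to each of the $\lambda+2$ intervals. ∎

Condition on the data of $\mathcal S_1$, and work on this event. Let $\Delta_{ij}$ be the sum of $|\boldsymbol\delta(t_{il})|$ over the visits $l$ that appear in the first $\lambda$ coordinates of $Z_{ij}$, including $l=j$.

**Lemma 3** *Let $w$ be one of $\psi$, $h^{-1}1_{B_0}$ and $M_b(\cdot-u_r)$, $r\le\lambda$. For $i\notin\mathcal S_1$ and $q=1,2,4$,*

$$E\Big\{\frac1{\bar m}\sum_j|w(t_{ij})|\Big\}^q\le C(n\tau^2)^{q-1},\tag{A.2}$$

$$E|w(t_{ij})|\Delta_{ij}^2\le\lambda^C\tau^2,\qquad E\Big\{\frac1{\bar m}\sum_j|w(t_{ij})|\Delta_{ij}\Big\}^2\le\lambda^Cn\tau^4.\tag{A.3}$$

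*Proof.* We have $\int|w|\le C$, $|w|\le C/h$ and $n\tau^2=1+1/(\bar mh)$. Given any $k\ge1$ of the times, the average in (A.2) therefore has conditional mean at most $Ckn\tau^2$. Expanding the power gives (A.2).

The first bound in (A.3) follows from Lemma 2 and independence of the times. For the second, bound the square by

$$\Big\{\bar m^{-1}\sum_j|w(t_{ij})|\Big\}\Big\{\bar m^{-1}\sum_j|w(t_{ij})|\Delta_{ij}^2\Big\},$$

and in the $j$th term condition on the at most $\lambda$ times that enter $\Delta_{ij}$. ∎

By the Cauchy–Schwarz inequality, also $E|w(t_{ij})|\Delta_{ij}\le\lambda^C\tau$. Suppose the summands in (A.2) are multiplied by variables whose conditional $L^q$ norms, given the times, are at most $L$. By Minkowski's inequality, the bound then holds with an extra factor $L^q$.

Write $\bar Q=\int_{B_0}Q^uf(u)\,du/\int_{B_0}f$ and $\xi_i=(\eta_i(u_1),\dots,\eta_i(u_\lambda))$.

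**Lemma 4** *The following hold with probability tending to one, with nonrandom $o(1)$ terms.*

*(a) The value at zero of each fitted rule is $O(\lambda^C)$, uniformly in the times. So are its derivatives of orders one to three in the residual coordinates, uniformly in all arguments.*

*(b) For $\rho=\hat\rho,\hat\rho_0$, we have $|Q^t\partial_1\rho-1|\le d_n$ and $|\bar Q\rho|\le\lambda^C\tau$. Also*

$$Q^t\hat\rho^2=1/J+o(1),\qquad Q^t\hat\rho_0^2=1/J_0+o(1).$$

*(c) If $\bar mh\ge1/\lambda$, then for $i\in\mathcal S_3$ we have $\|\bar R_i^e-\xi_i\|_2\le d_n$ and*

$$|E\hat\phi(\xi_i)|+\sum_{r\le\lambda}|E\partial_r\hat\phi(\xi_i)-1(r=1)|\le d_n,\qquad E\hat\phi^2(\xi_i)=S+o(1).$$

*Proof.* Let $\mathcal F$ contain $1$, the products of at most two members of the list formed by $z_1$ and the generators, and the $\partial_1$ derivatives of the generators. It has $O(\lambda^2)$ members. For $G\in\mathcal F$, consider

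$$\frac{\lambda}{Nh}\sum_{i\in\mathcal S_2}\sum_j1_{B_0}(t_{ij})G(Z_{ij}).$$

We have $|G(Z_{ij})-G(Z_{ij}^e)|\le C\Delta_{ij}(1+|e_{ij}|+\Delta_{ij})$. By Lemma 3, replacing $Z_{ij}$ by $Z^e_{ij}$ changes the sum by at most $\lambda^C\tau$ in $L^1$. After the replacement, its variance is at most $C\lambda\tau^2$, by (A.2) and (C6).

Divide by the sum for $G=1$, and use Markov's inequality and a union bound. For the measure $\mathbb P$ of Step 1, with probability tending to one,

$$\max_{G\in\mathcal F}|\mathbb PG-\bar QG|\le\lambda^C\tau.$$

Also $|\bar QG-Q^tG|\le Ch^\beta$. All coefficients in (5) are $O(\lambda^C)$, and the fitted rules satisfy $\mathbb P\rho=0$ and $\mathbb P\partial_1\rho=1$. This proves (a) for these rules and the first two claims of (b).

Passing from the current model to the given one changes each $Q^tG$ by $O(\lambda^Cn^{-1/2})$. Thus $Q^t\hat\rho^2=q_n+O(d_n)$, where $q_n$ is the minimal variance of (5) over $\mathcal D$ with $\mathbb P=Q^t$, computed in the given model. We now find its limit, working in that model.

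Every centred $T_\varphi$, say $\rho$, has $Q^t\partial_1\rho=1$. For every real $a$, therefore,

$$2a-a^2Q^t\rho^2\le N^{-1}\sum_im_ij_{m_i}.$$

The right side tends to $J$ by (C8) and Lemma 1. Hence $\liminf q_n\ge1/J$.

Conversely, fix $0<J'<J$. Under (C2a), choose a nearly optimal test function for each $j_m$. These can be glued into one, because the padding value $-1$ is separated from $[0,1]$. Under (C2b), choose one for a single large $m$, involving only the first $2m-1$ coordinates.

In both cases, approximation gives a fixed combination $\varphi$ of the $\varphi_r$ with $Q^t(2\partial_1\varphi-\varphi^2)\ge J'$ for large $n$. Then $\varphi/Q^t\partial_1\varphi$ eventually belongs to $\mathcal D$, is unchanged by (5), and has variance at most $1/J'$. So $\limsup q_n\le1/J$, and this half does not use (C8). The same argument, using (A.1) and functions linear in $z_1$, treats $\mathcal D_0$.

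Now let $\bar mh\ge1/\lambda$. Given $\eta_i$, the mean of $\bar R^e_{ir}$ is $\int M_b(u-u_r)\eta_i(u)(f/\tilde f)(u)\,du$. This is within $d_n$ of $\eta_i(u_r)$ in $L^2$. The expected conditional variance is at most $C/(\bar mb)\le d_n$. Since $n\tau^2\le1+\lambda$, (A.3) also gives

$$\|\bar R_i-\bar R_i^e\|_2\le\lambda^C\tau.\tag{A.4}$$

Consider the products of at most two of $z_1,\dots,z_\lambda,\varphi_1,\dots,\varphi_\lambda$, and the first derivatives of these $\varphi_r$. By the preceding bounds and Chebyshev's inequality, their averages in Step 2 are all within $d_n$ of their means at $\xi_i$, with probability tending to one.

As before, this gives (a) for $\hat\phi$ and the bounds on $E\hat\phi$ and $E\partial_r\hat\phi$. It also shows that $E\hat\phi^2(\xi_i)$ is within $d_n$ of the population minimum over $\mathcal D$ in the given model. That minimum decreases to $S$, by density of the $u_r$, mean-square continuity of $\eta$ and the second approximation fact. ∎

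### A.2 Proof of Theorem 1

Condition on $\mathcal S_1$ and $\mathcal S_2$, on the events of Lemmas 2 and 4. The subjects in $\mathcal S_3$ remain independent, and "ave" denotes the average over them. Let $\rho$ be $\hat\rho$ or $\rho_*$, and write $F_i=F_i(\rho)$.

*Step 1: the effect of the initial estimator.* By Lemma 4(a) and (A.3),

$$E|\mathbf W_i-\mathbf W_i^e|^2\le\lambda^Cn\tau^4.\tag{A.5}$$

So the average of these differences is within $O_p(\lambda^C\tau^2)=o_p(\tau)$ of its mean.

To find that mean, fix $\mathbf x_i=\mathbf x$. Expand $\rho(Z_{ij})-\rho(Z^e_{ij})$ to first order in the shifts $\mathbf x^T\boldsymbol\delta(t_{il})$. The remainder is $O(\lambda^C\Delta_{ij}^2)$, and it contributes $O(\lambda^C\tau^2)$ to the mean of $F_i-F_i^e$.

In the linear terms, replace $\tilde f$ by $f$, and replace $\eta_i(t_{ij})$ by $\eta_i(t)$ in the first coordinate. Given the times, the latter changes each derivative by at most $\lambda^Cb^\beta$ in $L^1$. The total cost is $O(d_n\tau)$.

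The terms with $l\ne j$ now depend on $t_{ij}$ only through $\psi(t_{ij})/f(t_{ij})$, which has mean zero. The terms with $l=j$ average to $(Q^t\partial_1\rho)\,\mathbf x^T\int\psi\boldsymbol\delta$, up to $O(d_n\tau)$. By Lemma 4(b),

$$\operatorname{ave}E(F_i-F_i^e\mid\mathbf x_i=\mathbf x)=\mathbf x^T\!\int\psi\boldsymbol\delta+O(d_n\tau).\tag{A.6}$$

For $\phi(z)=z_1$, Lemma 2 gives directly

$$E\{\phi(\bar R_i)-\phi(\bar R_i^e)\mid\mathbf x_i=\mathbf x\}=\mathbf x^T\!\int M_b(u-t)\boldsymbol\delta(u)\,du+O(d_n\tau).\tag{A.7}$$

For the fitted rule $\hat\phi$, put $D_i=\bar R_i-\bar R_i^e$. Then

$$\hat\phi(\bar R_i)-\hat\phi(\bar R_i^e)=\nabla\hat\phi(\xi_i)^TD_i+O\{\lambda^C|D_i|(|D_i|+|\bar R_i^e-\xi_i|)\}.$$

The vector $D_i$ is independent of $\xi_i$. So (A.4) and Lemma 4(c) give (A.7) in this case too.

Add (A.6) and (A.7), and put $\boldsymbol\delta_h=\int K_h(u-t)\boldsymbol\delta(u)\,du$. We obtain

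$$\operatorname{ave}E(\mathbf W_i-\mathbf W_i^e)=\Omega\boldsymbol\delta_h+O(d_n\tau).$$

Since $|\boldsymbol\delta_h|\le\lambda^C\tau$, it follows from (6) that

$$\hat{\boldsymbol\alpha}(t)-\boldsymbol\alpha_h=\tilde\Omega^{-1}\operatorname{ave}\mathbf W_i^e+o_p(\tau).\tag{A.8}$$

*Step 2: second moments.* Make the same two replacements in $F_i^e$, and call the result $\check F_i=\bar m^{-1}\sum_jH_{ij}$. By (A.2),

$$E|F_i^e-\check F_i|\le d_n,\qquad E(F_i^e-\check F_i)^2\le d_nn\tau^2.\tag{A.9}$$

Integrating $H_{ij}$ over $t_{ij}$ gives zero. Hence $E(\check F_i\mid\eta_i)=0$. For the same reason, $EH_{ij}H_{il}=0$ for $j\ne l$, unless visit $j$ appears in the first $\lambda$ coordinates of $Z_{il}$. There are at most $\lambda m_i$ such pairs, and each contributes $O(\lambda^C)$. Since $\int\psi^2/f\sim\nu_0/\{hf(t)\}$,

$$\operatorname{ave}E\check F_i^2=\frac{\nu_0}{\bar mhf(t)}\{Q^t\rho^2+o(1)\}.$$

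If $\bar mh\ge1/\lambda$, the coarse terms $\hat\phi(\bar R_i^e)$ and $\bar R_{i1}^e$ are within $d_n$ in $L^2$ of $\hat\phi(\xi_i)$ and $\eta_i(t)$. Both of the latter are uncorrelated with $\check F_i$. If $\bar mh<1/\lambda$, the coarse terms have second moment $O\{1+(\bar mb)^{-1}\}=o(n\tau^2)$, and $S$ and $\Sigma(t,t)$ are also $o(n\tau^2)$. In either case, Lemma 4 gives

$$\frac{\operatorname{ave}E(U_i^e)^2}{n\tau^2}\to v,\qquad\frac{\operatorname{ave}E(U_{*i}^e)^2}{n\tau^2}\to v_*.\tag{A.10}$$

*Step 3: the mean.* By (A.9) and Lemma 4(c), $|EU_i^e|+|EU_{*i}^e|\le d_n$. Both variables are independent of $\mathbf x_i$, and $E\bar R_{i1}^e=0$. Writing $D(u)=Q^u\rho_*$ and using $|\tilde{\boldsymbol\mu}-\boldsymbol\mu|\le\lambda\tau$, we get

$$\operatorname{ave}E\mathbf W_i^e=\tilde{\boldsymbol\mu}\int\psi\,(f/\tilde f)\,D+O(d_n\tau).$$

In Version A, $\rho_*$ is linear in $z_1$, so $D$ is constant.

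In Version B, replace $\eta(u)$ in the first coordinate by its expansion in (C9), and expand $\rho_*$ to second order in that coordinate. This gives $D(u)=P(u)+O(\lambda^C|u-t|^{2+\beta})$, where $P$ is a quadratic with coefficients $O(\lambda^C)$.

In both versions, the bound on $\bar Q\rho_*$ now yields $|D|\le\lambda^C(b+\tau)$ on the support of $\psi$. Since $\psi$ annihilates quadratics,

$$\Big|\int\psi\,(f/\tilde f)\,D\Big|\le\lambda^C\{b^{2+\beta}+n^{-1/3}(b+\tau)\}=o(\tau).$$

The last equality uses $b\le C\tau^{1/2}e^{\sqrt{\log n}}$, $n^{-1/3}\le\tau^{2/3}$ and $\tau\le2n^{-c_0/2}$.

*Step 4: the limit.* Write

$$\mathbf W_i^e=(\mathbf x_i-\boldsymbol\mu)U_i^e+\boldsymbol\mu U_{*i}^e+(\boldsymbol\mu-\tilde{\boldsymbol\mu})(U_i^e-U_{*i}^e).$$

The first two terms are uncorrelated, and the third has second moment $o(n\tau^2)$. By (A.10) and Step 3, $\tau^{-1}\operatorname{ave}\mathbf W_i^e$ has mean tending to zero and covariance tending to $vV_x+v_*\boldsymbol\mu\boldsymbol\mu^T$.

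By (A.2), $E|\mathbf W_i^e|^4\le\lambda^C(n\tau^2)^3$. Hence

$$(n_3\tau)^{-4}\sum_{i\in\mathcal S_3}E|\mathbf W_i^e|^4\le\lambda^C\tau^2\to0.$$

Lyapunov's theorem and (A.8) give the normal limit conditionally. All bounds are uniform on events of probability tending to one, so the limit also holds unconditionally.

The same fourth-moment bound and Chebyshev's inequality give consistency of the covariance estimator formed from the $\mathbf W_i^e$. By (A.5), they may be replaced by the $\mathbf W_i$. ∎

### A.3 Proof of Theorem 2

We use the van Trees inequality (Gill and Levit 1995) with the prior $a^{-1}\cos^2\{\pi\theta/(2a)\}$ on $[-a,a]$. Suppose that the data density is continuously differentiable in $\theta$ as an element of $L^1$, with Fisher information at most $\mathcal I$. If the target is affine in $\theta$ with slope $\mathcal L$, then every bounded estimator has Bayes risk at least

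$$\frac{\mathcal L^2}{\mathcal I+\pi^2/a^2}\ge2\mathcal L-\mathcal I-\frac{\pi^2}{a^2}.\tag{A.11}$$

The differentiability holds below because $p_\varepsilon'$ is integrable.

Let $\mathcal T$ be the $L^2$ closure of the linear space of variables $\varphi(\xi)-E\varphi(\xi)-\sum_r\xi_rE\partial_r\varphi(\xi)$, with $\xi$ and $\varphi$ as in (7). Let $\zeta$ be the residual of $\eta(t)$ after projection on $\mathcal T$, and put $g(u)=E\zeta\eta(u)$. Then $g$ is continuous, and

$$E\zeta=0,\qquad g(t)=E\zeta^2=S,\qquad E\{\eta(t)-\zeta\}^2=\Sigma(t,t)-S.$$

For $\xi=(\eta(y_1),\dots,\eta(y_d))$, orthogonality to $\mathcal T$ reads

$$E\zeta\varphi(\xi)=E\partial_g\varphi(\xi),\qquad \partial_g\varphi=\sum_rg(y_r)\partial_r\varphi.\tag{A.12}$$

Thus $\zeta$ is the score for shifting $\eta$ in the direction $g$. Up to sign, it is a logarithmic derivative in the sense of Bogachev (2010).

*Proof of (i).* For $|\theta|\le a$, take

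$$\boldsymbol\alpha_\theta=\boldsymbol\alpha+\frac\theta\tau\Big(k_n+\frac gn\Big)\Omega^{-1}\mathbf c,\qquad k_n(u)=\frac{K_h(u-t)}{Nf(t)J}.$$

Since $\|k_n+g/n\|_\infty\le C\tau^2$, these models lie in $\mathcal N_n(Ca)$. The target $\tau^{-1}\mathbf c^T\boldsymbol\alpha_h$ has slope tending to $v\,\mathbf c^T\Omega^{-1}\mathbf c$.

Differentiate the mean of a test function of the responses of subject $i$. Integrate by parts in the errors and use (A.12). This identifies the subject's score as the conditional mean, given its data, of

$$\tau^{-1}\mathbf x_i^T\Omega^{-1}\mathbf c\,\Big\{\sum_jk_n(t_{ij})s(\varepsilon_{ij})+\frac{\zeta_i}n\Big\}.\tag{A.13}$$

Under (C2b), $J=I_\varepsilon$, and Jensen's inequality bounds the total information by

$$\tau^{-2}\,\mathbf c^T\Omega^{-1}\mathbf c\,\Big(NI_\varepsilon\int k_n^2f+\frac Sn\Big)\to v\,\mathbf c^T\Omega^{-1}\mathbf c.$$

Under (C2a), $n\tau^2\to\infty$. The terms $\zeta_i/n$ and the products over distinct visits then contribute $o(1)$. The remaining terms give

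$$\tau^{-2}\,\mathbf c^T\Omega^{-1}\mathbf c\sum_im_i\int k_n^2(u)j_{m_i}(u)f(u)\,du\to v\,\mathbf c^T\Omega^{-1}\mathbf c,$$

by the continuity in Lemma 1.

Project any estimator of the scaled target onto the range of that target, which has length at most $Ca$. For $A\ge Ca$, the squared error after projection is at most the truncated loss before projection. So (A.11) gives $\mathcal R(\mathbf c)\ge v\,\mathbf c^T\Omega^{-1}\mathbf c-\pi^2/a^2$. Let $a\to\infty$.

*Proof of (ii).* By (i), we may assume $\kappa>0$, so that (C2b) holds. Let $\ell$ be a mean-zero test function of finitely many values of $\eta$. In the preceding submodel, also reweight the law of $\eta$ by

$$w_\theta=1+\theta c_1\ell/(n\tau),$$

and move the resulting mean $\theta c_1E\{\ell\eta(\cdot)\}/(n\tau)$ into the intercept. Since $1/(n\tau)\le n^{-1/2}\le\tau$, these models lie in $\mathcal N_n(C_\ell a)$. The slope of the scaled target tends to

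$$v\,\mathbf c^T\Omega^{-1}\mathbf c+\kappa c_1^2E\ell\eta(t).$$

Apply (A.12) to $w_\theta\varphi$. In (A.13), $\zeta_i$ is then replaced by $\zeta_i-\partial_gw_\theta/w_\theta=\zeta_i+O(n^{-1/2})$, and the term $c_1\ell/(n\tau w_\theta)$ is added. In a model with an intercept, $\boldsymbol\mu^T\Omega^{-1}\mathbf c=c_1$. So, uniformly in $|\theta|\le a$, the information is at most

$$v\,\mathbf c^T\Omega^{-1}\mathbf c+\kappa c_1^2(E\ell^2+2E\zeta\ell)+o(1).$$

Using (A.11) and letting $a\to\infty$ gives

$$\mathcal R(\mathbf c)\ge v\,\mathbf c^T\Omega^{-1}\mathbf c+\kappa c_1^2\big[2E\ell\{\eta(t)-\zeta\}-E\ell^2\big].$$

Now let $\ell\to\eta(t)-\zeta$ in $L^2$.

*Proof of (iii) and (iv).* Theorem 1 holds along every sequence in $\mathcal N_n(A)$, and the loss is bounded and continuous. So the maximal risk of $\mathbf c^T\hat{\boldsymbol\alpha}(t)$ has limit at most

$$\mathbf c^T\Xi\mathbf c=v\,\mathbf c^T\Omega^{-1}\mathbf c+(v_*-v)(\mathbf c^T\Omega^{-1}\boldsymbol\mu)^2.$$

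For Version B, $v_*-v=\kappa\{\Sigma(t,t)-S\}$. In each stated case, this upper bound equals the lower bound in (i) or (ii). ∎

### A.4 Proof of Proposition 3

The weak inequalities follow from Lemma 1 and from taking $\varphi=0$ in (7).

Suppose that the $m_i$ are bounded and $J=J_L$. Then $j_m=j_{m,L}$ for some $m$. Let $\mathbf e=(e_{i1},\dots,e_{im})^T$, and let $r$ be the error of the best linear predictor of $e_{i1}$. The function $r/V_L$ is linear in $z_1$ and attains the supremum defining $j_m$. The first-order condition is

$$Q_m^t\partial_1\varphi=Q_m^t(r\varphi/V_L)\quad\text{for every test function }\varphi.$$

Take $\varphi$ to be a smooth function of the times multiplied by $\exp(\mathrm i\omega^T\mathbf e)$. Conditionally on the times,

$$\mathrm i\omega_1V_L\,E\exp(\mathrm i\omega^T\mathbf e)=E\{r\exp(\mathrm i\omega^T\mathbf e)\}.$$

This holds for almost every choice of times, and hence for every choice, since both sides are continuous in them. Choosing $\omega$ so that $\omega^T\mathbf e=\omega_1r$ gives the differential equation of the normal characteristic function. So $r$ is normal for every choice of times.

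When all times equal $t$,

$$r=\varepsilon_{i1}+\frac{\sigma^2\eta_i(t)-\Sigma(t,t)\sum_{j\ge2}\varepsilon_{ij}}{\sigma^2+(m-1)\Sigma(t,t)}.$$

By Cramér's theorem, independent summands of a normal variable are normal. Hence $\varepsilon$ and $\eta(t)$ are both normal.

The case $m=1$, $\eta=0$ of this argument shows that $I_\varepsilon=\sigma^{-2}$ only for normal $\varepsilon$. This settles the case $\bar m\to\infty$.

Finally, if $S=\Sigma(t,t)$, then $\zeta=\eta(t)$. Identity (A.12), which does not use (C8), becomes $E\eta(t)\varphi\{\eta(t)\}=\Sigma(t,t)E\varphi'\{\eta(t)\}$. The same differential equation shows that $\eta(t)$ is normal. ∎
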